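\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\HB}{\hfill$\Box$}

\begin{document}

\title{Tight Bounds for the Three-State and Four-State Self-Stabilization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Shoja modelled three classic solutions to the self-stabilization problem as strategic games and found the worst-case number of steps for the first of them. We settle the other two, one of them up to a linear term. With $n$ machines that move one at a time, Dijkstra's three-state solution needs $\frac{116}{63}n^2+O(n)$ steps in the worst case. This improves both the lower bound $\frac{11}{6}n^2-O(n)$ and the upper bound $\frac{67}{18}n^2+O(n)$ of Chernoy, Shalom and Zaks. Ghosh's four-state solution needs exactly $(n-1)(n-3)$ steps in the worst case, for all $n\geq 3$.
\end{abstract}

\section{Introduction}

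Self-stabilization goes back to Dijkstra's article \cite{Dij74} of 1974. He considered $n$ machines, each of which may move when some condition on its own state and the states of its neighbours holds. Whatever the initial states and the order of the moves, the system should reach a point after which exactly one machine can move at any time. He gave three solutions. The third one uses only three states per machine, and its correctness proof was published twelve years later \cite{Dij86}.

Apt and Shoja \cite{AS19} described as strategic games Dijkstra's first solution, his three-state solution, and a four-state solution of Ghosh \cite{Gho93}. They proved that the first solution stabilizes in $\frac12(3n+1)(n-2)$ steps and gave an example attaining this number. Their theorems about the other two games give no bound on the number of steps.

Denote the worst-case number of steps in these two games by $T_3(n)$ and $T_4(n)$. Chernoy, Shalom and Zaks \cite{CSZ10} proved that
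\[
\tfrac{11}{6}n^2-O(n)\ \leq\ T_3(n)\ \leq\ \tfrac{67}{18}n^2+O(n).
\]
These bounds differ by a factor of more than two, and we know of no later improvement. We show that neither is tight and that
\[
T_3(n)=\tfrac{116}{63}\,n^2+O(n),
\qquad
T_4(n)=(n-1)(n-3)\quad\text{for } n\geq 3.
\]
As in \cite{AS19}, one machine moves in each step and the order of the moves is otherwise arbitrary. This is the model of a central daemon.

Note that $\frac{116}{63}=\frac{11}{6}+\frac1{126}$. The extra term comes from an opening phase of the worst-case run, which uses a block of about $n/21$ machines and is profitable only for a limited time. This is also what makes the upper bound delicate. A potential function yields the constant $\frac{17}{9}$. To remove the remaining $\frac1{21}$ we show that every run pays either for a long opening phase or for a short one.

Earlier work, and the ideas we take from it, are discussed in the last section.

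\section{Preliminaries}

We use the terminology of \cite{AS19}. In a \textbf{\emph{strategic game}} each player $i\in\{1,\ldots,n\}$ has a set of strategies and a payoff function $p_i$, defined on the \textbf{\emph{joint strategies}} $s=(s_1,\ldots,s_n)$. A \textbf{\emph{better response}} of player $i$ given $s$ is a strategy that increases his payoff when he alone switches to it. We call $i$ \textbf{\emph{privileged}} in $s$ if he has a better response. A \textbf{\emph{Nash equilibrium}} is a joint strategy with no privileged player. An \textbf{\emph{improvement path}} is a maximal sequence $s^0\to s^1\to\cdots$ in each \textbf{\emph{step}} of which one player switches to a better response. Step $t$ leads from $s^{t-1}$ to $s^t$.

\begin{definition}
\mbox{}
\begin{itemize}
\item A joint strategy is \textbf{legitimate} if it has exactly one privileged player.
\item A \textbf{scheduler} $f$ assigns a better response $f(s,i)$ to each joint strategy $s$ and each player $i$ privileged in $s$. It \textbf{generates} the improvement paths in which all players switch as it prescribes. It does not choose who moves.
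\item A scheduler \textbf{ensures self-stabilization in $k$ steps} if in each improvement path it generates every player moves infinitely often and $s^t$ is legitimate for all $t\geq k$.
\end{itemize}
\end{definition}

Throughout, $n\geq3$ and $m:=n-1$. The strategies are residues modulo 3 or modulo 4. Following \cite{Dij86}, we represent a joint strategy $s$ by a \textbf{\emph{word}} of length $m$. Its $i$th letter is
\[
0,\ L,\ R \quad\text{if } s_{i+1}-s_i \text{ equals } 0,\ 1,\ -1, \text{ respectively.}
\]
Modulo 4 there is a fourth letter $X$, for the difference 2. We call $0$ a \textbf{\emph{blank}}, and $L$ and $R$ \textbf{\emph{arrows}}. At position $i$ the arrow $L$ \emph{points to} player $i$, and $R$ points to player $i+1$.

We write $b,l,r$ for the numbers of the letters $0,L,R$ in a word. Each step will rewrite one letter or two adjacent letters. When we discuss a step, $b,l,r$ refer to the word before it. Further, $b_-,l_-,r_-$ count the letters strictly to the left of the rewritten ones, and $b_+,l_+,r_+$ those strictly to the right. All constants hidden in $O(\cdot)$ are absolute.

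\section{Dijkstra's three-state solution}
\label{sec:three}

In this solution the arithmetic is modulo 3 and the machines obey the rules
\[
\begin{array}{lll}
i=1: & s_2=s_1+1 & \Rightarrow\ s_1:=s_1+2,\\
1<i<n:\quad & s_i+1\in\{s_{i-1},s_{i+1}\} & \Rightarrow\ s_i:=s_i+1,\\
i=n: & s_{n-1}=s_1 \text{ and } s_n\neq s_1+1\quad & \Rightarrow\ s_n:=s_1+1.
\end{array}
\]
The corresponding game $\mathcal G_3$ of \cite{AS19} has the following payoffs. Players 1 and $n$ get 0 if the condition of their rule holds, and 1 otherwise. Any other player $i$ gets 2 if his condition fails. If it holds, he gets 0 when also $s_i+2\in\{s_{i-1},s_{i+1}\}$, and 1 otherwise.

A player whose condition fails has his maximal payoff, and applying a rule increases the payoff of its player by 1. So a player is privileged exactly when his condition holds, and the assignments define a scheduler $f_3$. The paths generated by $f_3$ are, step for step, the runs of Dijkstra's machines. We define $T_3(n)$ as the least $k$ such that $f_3$ ensures self-stabilization in $k$ steps.

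Put $\varphi:=s_n-s_1$, so that $\varphi\equiv l-r \pmod 3$, and put $x:=b-r$. In terms of words the rules read as follows.
\[
\begin{array}{l|l|l|c}
\text{name} & \text{rewriting} & \text{applies} & \text{change of } x\\ \hline
\text{slide} & R0\to0R,\ \ 0L\to L0 & \text{anywhere} & 0\\
\text{merge} & LL\to R0 & \text{anywhere} & 0\\
\text{drop} & RR\to 0L,\ \ RL\to00 & \text{anywhere} & +3\\
\text{bottom turn} & L\to R & \text{at the first letter} & -1\\
\text{top turn} & R\to L & \text{at the last letter, if }\varphi=2 & +1\\
\text{creation} & 0\to L & \text{at the last letter, if }\varphi=0 & -1
\end{array}
\]
Merges and drops are called \textbf{\emph{collisions}}. Slides and collisions preserve $\varphi$, a bottom turn adds 1 to it, and top turns and creations set it to 1. Every word over $\{0,L,R\}$ of length $m$ represents some joint strategy.

\begin{note}\label{not:one}
The game $\mathcal G_3$ has no Nash equilibrium. If a path generated by $f_3$ reaches a word with at most one arrow, then this word and all later ones are legitimate, and every player moves infinitely often.
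\end{note}

\begin{proof}
An arrow pointing to a player $i<n$ makes him privileged. The only words without such an arrow are $0^m$ and $0^{m-1}R$. In both, player $n$ is the only privileged player, and his move yields $0^{m-1}L$. In any other word with one arrow, player $n$ is not privileged. So a single arrow slides from one end to the other and turns at both ends, forever. \HB
\end{proof}

To count the slides we use the potential
\[
W:=P+m(l+r),
\]
where $P$ is the number of pairs of positions $i<j$ that hold the letters $(R,0)$ or $(0,L)$. Since $P\leq b(m-b)$, we have $0\leq W\leq m^2$.

\begin{note}\label{not:W}
The steps change $W$ by the following amounts.
\[
\begin{array}{l|l}
\text{slide} & -1\\
LL\to R0 & -3b_- -r_+-l_- -1\\
RR\to 0L & -3b_+ -r_+-l_- -1\\
RL\to 00 & -3(b_-+b_+)-2r_+-2l_- -4\\
\text{bottom or top turn}\ & b\\
\text{creation} & m+x-1
\end{array}
\]
\end{note}

\begin{proof}
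A slide destroys exactly one counted pair. For the other steps, observe that at a rewritten position the letters $R$, $L$ and $0$ form respectively $b_+$, $b_-$ and $r_-+l_+$ counted pairs with the letters that are not rewritten. So the three collisions change $P$ by
\[
b_++r_-+l_++1-2b_-,\qquad b_-+r_-+l_++1-2b_+,\qquad 2(r_-+l_+)-b_--b_+.
\]
They change $m(l+r)$ by $-m$, $-m$ and $-2m$. Substituting $r_-+l_+=m-2-b_--b_+-r_+-l_-$ gives the stated values. A turn replaces a letter that is in no counted pair by one that is in $b$ of them. A creation changes $P$ by $(b-1)-r$ and adds an arrow. \HB
\end{proof}

\section{An analysis of the three-state solution}

Fix a path generated by $f_3$, with the words $w^0,w^1,\ldots$. Let $T$ be the least $t$ such that $w^t$ has at most one arrow. We shall see shortly that $T$ is finite. We consider only the first $T$ steps, so each step starts from a word with at least two arrows. A subscript $t$, as in $b_t$ or $x_t$, refers to $w^t$.

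Consider the arrow $R$ produced by a bottom turn. Until it takes part in a collision it remains the leftmost arrow. During that time there is no bottom turn. Nor can this arrow undergo a top turn, because then it would be the only arrow. So its first collision, if there is one, is a drop with no arrow to the left of it. We call such a drop a \textbf{\emph{front drop}} and all other drops \textbf{\emph{inner}}. Thus bottom turns and front drops alternate, starting with a bottom turn.

We count the following among the first $t$ steps:
\[
\begin{array}{lll}
F_t:\ \text{front drops},\quad & C_t:\ \text{creations},\quad & B_t:\ \text{bottom turns},\\
I_t:\ \text{inner drops}, & E_t:\ \text{top turns}, & H_t:\ \text{bottom turns made when }\varphi=0.
\end{array}
\]
Put $V_t:=3I_t+\frac32(E_t+H_t)$. All these sequences start at 0 and are non-decreasing.

\begin{note}\label{not:count}
For all $t\leq T$,
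\begin{align}
B_t&=F_t+O(1),\label{eq:B}\\
F_t&=2C_t+E_t+3H_t+O(1),\label{eq:F}\\
x_t&=x_0+\tfrac32F_t+V_t+O(1).\label{eq:x}
\end{align}
Moreover, $T$ is finite and all but $O(m)$ of the first $T$ steps are slides.
\end{note}

\begin{proof}
Equation (\ref{eq:B}) follows from the alternation. Let $\kappa\in\{0,1,2\}$ be congruent to $\varphi-1$. A bottom turn increases $\kappa$ by 1, unless $\varphi=0$, when it decreases $\kappa$ by 2. A creation decreases $\kappa$ by 2 and a top turn by 1. So $\kappa_t-\kappa_0=B_t-3H_t-2C_t-E_t$, which gives (\ref{eq:F}). By the table of the rules,
\[
x_t-x_0=3F_t+3I_t-B_t+E_t-C_t.
\]
Eliminating $B_t$ and $C_t$ by (\ref{eq:B}) and (\ref{eq:F}) gives (\ref{eq:x}).

As $|x|\leq m$, equation (\ref{eq:x}) implies that $F_t,I_t,E_t,H_t$ are $O(m)$. Hence so are $B_t$ and $C_t$. Each merge reduces the number of arrows and only creations increase it, so there are at most $m+C_t$ merges. Finally, by Note~\ref{not:W} at most $m^2$ slides can occur in a row. The path is infinite by Note~\ref{not:one}, so it reaches a word with at most one arrow. \HB
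\end{proof}

For sequences $g,h$ indexed by $0,\ldots,T$ and for $u\leq T$ we write
\[
\sum_{\leq u} g\,\Delta h:=\sum_{t=1}^{u}g_{t-1}(h_t-h_{t-1}),
\]
and we omit the subscript when $u=T$. Call a sequence \textbf{\emph{tame}} if its terms are $O(m)$, it does not change at slides, and it changes by $O(1)$ at every other step. The sequences $b,l,r,x$ and all the above counters are tame.

\begin{note}\label{not:sum}
Let $g,h,h'$ be tame and suppose that $h_t-h'_t=O(1)$ for all $t$. Then for all $u\leq T$:
\begin{enumerate}
\item[(i)] $\sum_{\leq u}h\,\Delta g=\sum_{\leq u}h'\Delta g+O(m)$,
\item[(ii)] $\sum_{\leq u}g\,\Delta h+\sum_{\leq u}h\,\Delta g=g_uh_u-g_0h_0+O(m)$,
\item[(iii)] $\sum_{\leq u}g\,\Delta h=\sum_{\leq u}g\,\Delta h'+O(m)$.
\end{enumerate}
\end{note}

\begin{proof}
By Note~\ref{not:count}, $\sum_t|g_t-g_{t-1}|=O(m)$. This gives (i). It also gives (ii), where the error is $-\sum_{t\leq u}(g_t-g_{t-1})(h_t-h_{t-1})$. For (iii), apply (ii) to $g$ and $h-h'$ and use (i). \HB
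\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:three}
The scheduler $f_3$ ensures self-stabilization in $\mathcal G_3$ in $\frac{116}{63}n^2+O(n)$ steps.
\end{theorem}

\begin{proof}
By Note~\ref{not:one} it suffices to bound $T$. In Part 1 we bound it by $\frac{17}{9}m^2+O(m)$ minus two non-negative losses. In Part 2 we show that these losses cannot both be small.

\medskip\noindent
\emph{Part 1: identifying the losses.}

Define the \emph{penalty} $\pi$ of a collision to be $b_-$ for $LL\to R0$, $b_+$ for $RR\to0L$, and $b_-+b_+$ for $RL\to00$. Let $\Pi$ be the sum of the penalties over the first $T$ steps. By Note~\ref{not:W}, the change of $W$ at a collision is at most $-3\pi$. At a front drop $r_-=0$, so $r_+\geq r-2$ and the change is at most $-3\pi-r+1$.

The number of slides is $W_0-W_T$ plus the sum of the changes of $W$ at the remaining $O(m)$ steps. Therefore
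\[
T\leq m^2+\sum b\,\Delta B-\sum r\,\Delta F+\sum b\,\Delta E+\sum(m+x)\Delta C-3\Pi+O(m).
\]
By Notes \ref{not:count} and \ref{not:sum}(iii) we may replace here $B$ by $F$, and $C$ by $\frac12(F-E-3H)$. The coefficients of $\Delta F$, $\Delta E$ and $\Delta H$ then become
\[
x+\tfrac12(m+x),\qquad b-\tfrac12(m+x),\qquad -\tfrac32(m+x).
\]
The first equals $\frac32z$, where $z:=x+\frac m3$. Since $m+x=2b+l\geq 2b$, the second is at most 0 and the third is at most $-3b$. So
\begin{equation}\label{eq:T1}
T\leq m^2+\tfrac32\sum z\,\Delta F-3\sum b\,\Delta H-3\Pi+O(m).
\end{equation}

By (\ref{eq:x}), $z_t=z_0+\frac32F_t+V_t+O(1)$. Put $Z:=z_0+V_T$. Then Note~\ref{not:sum}(i) and (ii) give
\begin{align*}
\tfrac32\sum z\,\Delta F
&=\tfrac32z_0F_T+\tfrac98F_T^2+\tfrac32V_TF_T-\tfrac32\sum F\,\Delta V+O(m)\\
&=\tfrac12\bigl(Z+\tfrac32F_T\bigr)^2-\tfrac12Z^2-\tfrac32\sum F\,\Delta V+O(m).
\end{align*}
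Now $Z+\frac32F_T=z_T+O(1)$ and $|z_T|\leq\frac43m$, so the first term is at most $\frac89m^2+O(m)$. Substituting in (\ref{eq:T1}) and expanding $V$ we obtain
\begin{equation}\label{eq:T2}
T\leq\tfrac{17}{9}m^2-\tfrac12Z^2-D+O(m),
\end{equation}
where
\[
D:=3\Pi+\tfrac92\sum F\,\Delta I+\tfrac94\sum F\,\Delta E+\sum\bigl(\tfrac94F+3b\bigr)\Delta H.
\]
Every summand of $D$ is non-negative.

\medskip\noindent
\emph{Part 2: bounding the losses from below.}

We follow the individual blanks. A blank is present in $w^0$ or is \emph{born} in a collision. It changes its position only in slides, and it \emph{dies} only in a creation, when it is the last letter. Two blanks never change their relative order.

Call a blank \emph{red} if it is born in a front drop. Let $\tau$ be the largest $t\leq T$ such that no red blank dies in the first $t$ steps. For $t\leq\tau$ the word $w^t$ contains all the red blanks born so far. In particular $b_t\geq F_t$ for $t\leq\tau$.

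\medskip\noindent
\emph{Claim 1.} $\sum_{\leq\tau}F\,\Delta C\leq\Pi+\sum F\,\Delta I$.

\smallskip\noindent
\emph{Proof.}
Consider a blank $\alpha$ that dies in a step $t\leq\tau$. It is not red, and it contributes $F_{t-1}$ to the left-hand side. Let $u$ be the step in which it was born, with $u=0$ if it is present in $w^0$. The word $w^{t-1}$ ends with $\alpha$ and contains all the red blanks born before step $t$. So each of these red blanks is to the left of $\alpha$ whenever both exist.

It follows that each of the $F_{t-1}-F_u$ front drops during the life of $\alpha$ takes place to the left of $\alpha$. So $\alpha$ is counted in $b_+$, and hence in the penalty, of each of them. We charge one unit to each of these penalties.

It remains to charge $F_u$, which is 0 if $u=0$. Otherwise step $u$ is a merge or an inner drop. So $F_u=F_{u-1}$, and by the first paragraph $b_-\geq F_u$ in this step. There are three cases.
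\begin{itemize}
\item Step $u$ is a merge. We charge $F_u$ to its penalty $b_-$.
\item Step $u$ is an inner drop $RR\to0L$. We charge $F_u$ to its term in $\sum F\,\Delta I$.
\item Step $u$ is an inner drop $RL\to00$. If $\alpha$ is the left one of the two new blanks, we charge $F_u$ to the penalty $b_-+b_+$. Otherwise we charge it to the term of this step in $\sum F\,\Delta I$.
\end{itemize}
The penalty of a front drop is charged at most one unit for each blank to its right. Every other penalty, and every term of $\sum F\,\Delta I$, is charged by at most one blank. So nothing is charged more than its value. \HB

\medskip\noindent
\emph{Claim 2.} $D\geq\frac34F_\tau^2-O(m)$.

\smallskip\noindent
\emph{Proof.}
By Note~\ref{not:sum}(ii), and then by (\ref{eq:F}) and Note~\ref{not:sum}(iii),
\begin{align*}
\tfrac34F_\tau^2&=\tfrac32\sum_{\leq\tau}F\,\Delta F+O(m)\\
&=3\sum_{\leq\tau}F\,\Delta C+\tfrac32\sum_{\leq\tau}F\,\Delta E+\tfrac92\sum_{\leq\tau}F\,\Delta H+O(m).
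\end{align*}
By Claim 1, the first term is at most the sum of the first two terms of $D$. The second is at most the third term of $D$. The third is at most the last term of $D$, because $b_t\geq F_t$ for $t\leq\tau$. \HB

\medskip\noindent
\emph{Claim 3.} $Z+\frac12F_\tau\geq\frac m3-O(1)$.

\smallskip\noindent
\emph{Proof.}
By (\ref{eq:x}), for every $\sigma\leq T$,
\[
Z=\tfrac m3+x_\sigma+(V_T-V_\sigma)-\tfrac32F_\sigma+O(1).
\]
As $F$ is non-decreasing, it suffices to find $\sigma\leq\tau$ such that
\begin{equation}\label{eq:sigma}
x_\sigma+(V_T-V_\sigma)\geq F_\sigma-1.
\end{equation}

\noindent
\emph{Case 1.} $\tau=T$.

Take $\sigma=T$. Then (\ref{eq:sigma}) holds, since $b_T\geq F_T$ and $r_T\leq1$.

\smallskip\noindent
\emph{Case 2.} $\tau<T$.

Then the last letter of $w^\tau$ is a red blank $\beta$. Let $\sigma$ be the step in which it was born. Every other red blank born in the first $\tau$ steps is present in $w^\tau$, so it is to the left of $\beta$ whenever both exist.

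For $\sigma\leq t\leq\tau$ let $x'_t$ be the number of blanks minus the number of letters $R$ in the part of $w^t$ strictly to the right of $\beta$. Clearly $x'_\tau=0$. Step $\sigma$ is a front drop, so the prefix of $w^\sigma$ that ends with $\beta$ has no arrow. This prefix contains all the red blanks born so far. Hence $x'_\sigma\leq x_\sigma-F_\sigma$.

Consider now the steps $\sigma+1,\ldots,\tau$. A slide that moves $\beta$ changes $x'$ by $-1$ or 0. A step to the left of $\beta$ does not change $x'$. A step to the right of $\beta$ changes $x'$ as it changes $x$. Such a step is not a front drop, as this would put a red blank to the right of $\beta$. So $x'$ increases only at inner drops, by 3, and at top turns, by 1. Therefore
\[
0=x'_\tau\leq x_\sigma-F_\sigma+3(I_\tau-I_\sigma)+(E_\tau-E_\sigma)\leq x_\sigma-F_\sigma+(V_T-V_\sigma),
\]
which implies (\ref{eq:sigma}). \HB

\medskip
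To conclude we use the identity
\[
\tfrac12Z^2+\tfrac34F_\tau^2=\tfrac37\bigl(Z+\tfrac12F_\tau\bigr)^2+\tfrac1{14}(Z-3F_\tau)^2.
\]
With Claims 2 and 3 it yields $\frac12Z^2+D\geq\frac1{21}m^2-O(m)$. So by (\ref{eq:T2}),
\[
T\leq\bigl(\tfrac{17}{9}-\tfrac1{21}\bigr)m^2+O(m)=\tfrac{116}{63}n^2+O(n).
\]
\HB
\end{proof}

The last identity suggests what a worst-case path looks like. It should have $Z\approx\frac27m$ and $F_\tau\approx\frac2{21}m$. We now construct such a path.

\begin{example}\label{exa:three}
We use two kinds of rounds, both of which start and end with $\varphi=1$. A label on an arrow gives the number of slides it stands for.

\medskip\noindent
\emph{A round of the first kind} starts from $0^uR^rL^l$, where $r\geq3$ and $l\geq2$. The sequence
\[
0^uRR\to0^{u+1}L\xrightarrow{u+1}L0^{u+1}\to R0^{u+1}\xrightarrow{u+1}0^{u+1}R
\]
rewrites a prefix of the word in $2u+4$ steps, one of which is a bottom turn. We apply it twice, the second time with $u+1$ for $u$. After these $4u+10$ steps we have $\varphi=0$, so we can continue with
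\begin{align*}
0^{u+2}R^{r-2}L^l&\to0^{u+2}R^{r-1}0L^{l-2}\\
&\xrightarrow{l-2}0^{u+2}R^{r-1}L^{l-2}0\to0^{u+2}R^{r-1}L^{l-1}.
\end{align*}
The round has $4u+l+10$ steps.

\medskip\noindent
\emph{A round of the second kind} starts from $0^uL^l$, where $l=m-u\geq7$. The sequence
\[
0^uLLL\xrightarrow{3u}LLL0^u\to RLL0^u\to RR0^{u+1}\xrightarrow{2u+2}0^{u+1}RR\to0^{u+2}L
\]
rewrites a prefix in $5u+5$ steps, one of which is a bottom turn. We apply it twice, the second time with $u+2$ for $u$. After these $10u+20$ steps we have $\varphi=0$, so we can continue with
\[
0^{u+4}L^{l-4}\xrightarrow{l-4}0^{u+3}L^{l-4}0\to0^{u+3}L^{l-3}.
\]
The round has $10u+l+17=9u+m+17$ steps.

\medskip
Now take $k\geq0$ such that $m+k\equiv2\pmod3$ and $2k+5\leq m$, and start from
\[
R^{k+2}L^{m-k-2}.
\]
Here $\varphi=1$. We perform $k$ rounds of the first kind. Round $j$, for $j=0,\ldots,k-1$, has $u=2j$ and $l=m-k-2-j$. So these rounds take
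\[
\sum_{j=0}^{k-1}(7j+m-k+8)=mk+\tfrac52k^2+O(m)
\]
steps, and they lead to $0^{2k}RRL^{m-2k-2}$. One drop gives $0^{2k+1}L^{m-2k-1}$, still with $\varphi=1$. Next we perform the rounds of the second kind with $u=2k+1,2k+4,\ldots,m-7$. They take
\[
\sum_u(9u+m+17)=\tfrac32(m^2-4k^2)+\tfrac13m(m-2k)+O(m)
\]
steps and lead to $0^{m-4}L^4$, in which four players are privileged. So the joint strategy is still not legitimate after
\[
\tfrac{11}{6}m^2+\tfrac13mk-\tfrac72k^2+O(m)
\]
steps. For $m\geq21$ we can take the least $k\geq\frac m{21}$ that satisfies the congruence. The number of steps is then $\bigl(\frac{11}{6}+\frac1{126}\bigr)m^2+O(m)=\frac{116}{63}n^2+O(n)$. \HB
\end{example}

Theorem~\ref{thm:three} and Example~\ref{exa:three} together give our main result.

\begin{corollary}
$T_3(n)=\frac{116}{63}n^2+O(n)$.
\end{corollary}

\section{A four-state solution}

In the solution of \cite{Gho93}, as presented in \cite{AS19}, the arithmetic is modulo 4, with $s_1\in\{1,3\}$ and $s_n\in\{0,2\}$. The machines $1,\ldots,n-1$ have the same rules as in Section~\ref{sec:three}, and machine $n$ has the rule
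\[
s_{n-1}=s_n+1\ \Rightarrow\ s_n:=s_n+2.
\]
The game $\mathcal G_4$, the scheduler $f_4$ and the number $T_4(n)$ are obtained from the rules as before. Again a player is privileged exactly when his condition holds. Here this means that an arrow points to him.

The words that represent joint strategies are those of length $m$ over $\{0,L,R,X\}$ with an odd number of arrows. The steps are the two slides, the turn $L\to R$ at the first letter, the turn $R\to L$ at the last letter, and
\[
RR\to0X,\quad LL\to X0,\quad RX\to0L,\quad XL\to R0,\quad RL\to00.
\]
At most two arrows point to any player, so a word is legitimate exactly when it has one arrow. No step increases the number of arrows.

\begin{theorem}\label{thm:four}
For $n\geq3$ the scheduler $f_4$ ensures self-stabilization in $\mathcal G_4$ in $(n-1)(n-3)$ steps.
\end{theorem}

\begin{proof}
A single arrow erases each $X$ it meets, so eventually it travels from end to end forever and every player moves infinitely often. It therefore suffices to show that a path contains at most $m(m-2)$ words with three or more arrows. For $m=2$ there are no such words, so assume $m\geq3$.

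Let $Q$ be the number of pairs of positions $i<j$ that hold $(0,R)$ or $(L,0)$. Put $\lambda:=0$ if the leftmost non-blank letter is $L$, and $\lambda:=1$ otherwise. Put $\rho:=0$ if the rightmost non-blank letter is $R$, and $\rho:=1$ otherwise. Define
\[
\Psi:=b^2+Q+(\lambda+\rho)(b+1).
\]

\noindent
\emph{Claim 1.} Each step from a word with at least three arrows increases $\Psi$.

\smallskip\noindent
\emph{Proof.}
Reversing the word and exchanging $L$ with $R$ preserves both $\Psi$ and the set of steps. So there are five cases. At a rewritten position the letters $R,L,0,X$ form respectively $b_-$, $b_+$, $l_-+r_+$ and no counted pairs with the letters that are not rewritten.
\begin{itemize}
\item A slide increases $Q$ by 1 and preserves $b$, $\lambda$ and $\rho$.

\item The turn $L\to R$ decreases $Q$ by $b$ and changes $\lambda$ from 0 to 1. It preserves $\rho$, as there are other arrows. So $\Psi$ increases by 1.

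\item $RR\to0X$ increases $b^2$ by $2b+1$ and decreases $Q$ by at most $2b$. It decreases neither $\lambda$ nor $\rho$.

\item $RL\to00$ increases $b^2$ by $4b+4$. It decreases $Q$ by at most $b$ and the last term of $\Psi$ by at most $2b+2$.

\item $RX\to0L$ increases $b^2$ by $2b+1$, and the change of $Q$ is at least $r_+-b$. It preserves $\rho$, so the change of the last term of $\Psi$ is at least $\rho-(b+1)$. Thus $\Psi$ increases by at least $r_++\rho$. This number is positive, since $\rho=0$ implies that there is an $R$ to the right of the rewritten $X$. \HB
\end{itemize}

\noindent
\emph{Claim 2.} Every word with at least three arrows has $0\leq\Psi\leq m(m-2)-1$.

\smallskip\noindent
\emph{Proof.}
Clearly $\Psi\geq0$ and $Q\leq b(m-b)$. So if $b\leq m-4$, then
\[
\Psi\leq(m+2)b+2\leq m(m-2)-6.
\]
Otherwise $b=m-3$ and the non-blank letters are three arrows. If $\lambda+\rho\leq1$, then $\Psi\leq b^2+4b+1$. If $\lambda=\rho=1$, then the first arrow is $R$ and the last one is $L$. No blank forms a counted pair with both of them, so $Q\leq2b$. In either case $\Psi\leq b^2+4b+2=m(m-2)-1$. \HB

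\medskip
As $\Psi$ is an integer, the two claims imply the theorem. \HB
\end{proof}

This bound is attained for every $n\geq3$.

\begin{example}
For $n=3$ the bound is 0. For $n\geq4$ start from $LX^{m-3}LR$. For $j=0,\ldots,m-4$ rewrite a prefix by
\[
L0^jX\to R0^jX\xrightarrow{j}0^jRX\to0^{j+1}L\xrightarrow{j+1}L0^{j+1}.
\]
This takes $\sum_{j=0}^{m-4}(2j+3)=(m-3)(m-1)$ steps in total. Continue with
\[
L0^{m-3}LR\to L0^{m-3}LL\xrightarrow{2(m-3)}LLL0^{m-3}\to RLL0^{m-3}\to00L0^{m-3}.
\]
Only the last word is legitimate, and it is reached after
\[
(m-3)(m-1)+2(m-3)+3=m(m-2)
\]
steps. \HB
\end{example}

\begin{corollary}
$T_4(n)=(n-1)(n-3)$ for all $n\geq3$.
\end{corollary}

\section{Related work and discussion}

The games and the schedulers studied here are those of \cite{AS19}. Together with the result of that paper, our bounds order the three solutions by their worst case. The leading constant is $1$ for the four-state solution, $\frac32$ for the first solution, and $\frac{116}{63}$ for the three-state solution.

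The representation by arrows comes from Dijkstra's proof \cite{Dij86}. So do the quantity $l+2r$, which equals $m-x$, and the idea of examining what must happen between two moves of an end machine. Note~\ref{not:count} is a quantitative form of his argument.

The closest earlier work is \cite{CSZ10}, where potential functions and amortized analysis were applied to the three-state solution. Part 1 of our proof is a sharper argument of the same kind. Our rounds of the second kind, taken alone, give just the lower bound $\frac{11}{6}n^2-O(n)$ of \cite{CSZ10}, and we claim no novelty for them. The new ingredients are the opening phase in Example~\ref{exa:three}, the explicit losses in (\ref{eq:T2}), and the argument with red blanks that bounds them. For the solution of \cite{Gho93} we know of no earlier exact bound.

Our lower bounds concern these particular solutions, and other solutions are faster. The authors of \cite{CSZ10} gave a three-state solution with the worst case $\frac56n^2+O(n)$. They also placed the worst case of the three-state solution of \cite{BD95} between $n^2-O(n)$ and $\frac32n^2+O(n)$. It would be interesting to know whether following individual blanks determines that constant as well. We also leave open the linear term of $T_3(n)$.

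\end{document}
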